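# Density estimation based on real and artificial data with two independent inputs: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $U$ and $V$ be independent random vectors with bounded but otherwise arbitrary densities on unit cubes. Let $m$ be a real analytic map into $\mathbb R^q$ whose Jacobians with respect to $u$ and to $v$ both have rank $q$ everywhere. The density of $Y=m(U,V)$ is to be estimated in $L_1$ from $N$ observations of $(U,V)$. It is shown that only two cases occur. If, locally, some nonconstant function of $m(u,v)$ is the sum of a function of $u$ and a function of $v$, then no estimate is uniformly consistent. Otherwise the minimax risk lies between constant multiples of $N^{-1/2}$ and $(\log N/N)^{1/2}$, in all dimensions, and for $q=1$ it is exactly of order $N^{-1/2}$. If the input densities are also bounded away from zero, a data-driven estimate attains these upper bounds without knowledge of $m$, using a number of real observations of $Y$ that is polylogarithmic in $N$. In an example with minimax rate $N^{-1/2}$, the local U-statistic with the naive kernel has maximal risk at least of order $N^{-2/5}$ for every deterministic bandwidth.

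*AMS classification:* Primary 62G07; secondary 62G20, 60B20.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent copies of the random input $X$ of a model $m$, and let $f$ be the density of the output $Y=m(X)$. We want to recover $f$ from the real data $\mathcal D_n=\{(X_i,m(X_i)):i\le n\}$ and from further inputs $X_{n+1},\dots,X_{n+N}$ whose outputs are not observed.

Devroye, Felber and Kohler (2013) fit a surrogate $m_n$ to $\mathcal D_n$ and apply a kernel estimate to the artificial outputs $m_n(X_{n+i})$. For a compactly supported univariate density with Hölder exponent $r$, Felber, Kohler and Krzyżak (2015) bound the expected $L_1$ error at bandwidth $h$ by a multiple of
$$
(Nh)^{-1/2}+h^r+\mathbf E|m_n(X)-m(X)|/h. \tag{1}
$$
Two difficulties remain even if the surrogate is perfect. The rate is nonparametric, and it rests on smoothness of $f$, which depends on the unknown input distribution.

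In the application of that paper the inputs are the hole diameters of a tripod, and they are modelled as independent. The estimate makes no use of this. We ask what a minimal amount of independence is worth. We assume that $X=(U,V)$ consists of two independent groups of variables with bounded densities. Dependence within a group is unrestricted, and no density is assumed to be smooth.

Independence allows each observed $U_i$ to be paired with each observed $V_j$. For known $m$, kernel smoothing of the resulting values gives a local U-statistic. Such estimates can converge at the parametric rate; see Frees (1994), Schick and Wefelmeyer (2004, 2013) and Giné and Mason (2007). Their bias, however, is controlled through smoothness assumptions on the densities. Artificial inputs drawn from an estimated input distribution are used by Kersting and Kohler (2020).

We show that nonlinearity of the model can replace smoothness of the densities. Let $m$ be analytic, with values in $\mathbb R^q$ and with both partial Jacobians of rank $q$. Then the only obstruction to estimating $f$ is a local identity
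$$
\Psi(m(u,v))=\psi_1(u)+\psi_2(v). \tag{2}
$$
If there is one, the minimax risk does not tend to zero. If there is none, it is at most of order $(\log N/N)^{1/2}$, and for $q=1$ it is exactly of order $N^{-1/2}$. This includes the case of two scalar inputs, where the local U-statistic can lose a power of $N$.

For scalar functions of two variables, (2) is the exceptional case in the expansion theorems of Elekes and Rónyai (2000) and Raz and Zahl (2021). It is also the exceptional case in the compactness theorem of Joly, Métivier and Rauch (1995) and in the trilinear smoothing inequality of Christ (2020). We extend the smoothing inequality, for bounded functions, to vector-valued maps by following Christ's scheme of proof. This gives $f$ a small positive degree of smoothness.

To turn so little smoothness into a nearly parametric rate, we fit the law of $U$ by a minimum distance method in the spirit of Yatracos (1985). Its error is governed by a sum of random operators, much as in the theorem of Alon and Roichman (1994). For $q=1$ we remove the logarithm by a new matrix inequality. The principle that this is possible when crossing terms in the moment expansion are small comes from Tropp (2018) and Bandeira, Boedihardjo and van Handel (2023). We control these terms by a different quantity, which we bound through the Blaschke curvature of the model.

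Section 2 contains the estimate and the dichotomy. Section 3 treats the choice of the parameter and unknown $m$. Two examples are discussed in Section 4, and the proofs are given in Section 5.

## 2 The density estimate based on recombined inputs

Let $Q_i=[0,1]^{d_i}$, $Q=Q_1\times Q_2$ and $d=d_1+d_2$. We write $|S|$ for the Lebesgue measure of a set $S$, and we identify a function with the measure having it as density. Throughout, $N\ge2$ and the following holds.

**(A)** The map $m$ is real analytic on a neighborhood of $Q$, and $m(Q)\subset[0,1)^q$. The Jacobians $m_u\in\mathbb R^{q\times d_1}$ and $m_v\in\mathbb R^{q\times d_2}$ have rank $q$ at every point of $Q$.

The condition on the range is only a normalization. Let $\mathcal P_M$ be the class of distributions under which $U$ and $V$ are independent and have densities $g_1,g_2\le M$ on $Q_1$ and $Q_2$.

**Definition 1** The model has an *additive relation* if (2) holds on some nonempty open box $B_1\times B_2\subset Q$, with real-valued analytic functions $\Psi,\psi_1,\psi_2$ such that $\nabla\Psi$ does not vanish.

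For $h\in\{1,\frac12,\frac14,\dots\}$, let $P_h$ denote averaging over the dyadic cubes of side $h$ in $[0,1)^q$. Let $m_n$ be any measurable surrogate computed from $\mathcal D_n$. If $m$ is known, take $m_n=m$. For finite signed measures $\mu$ on $Q_1$ and $\nu$ on $Q_2$, let $F_h(\mu,\nu)$ be the histogram whose value on such a cube $W$ is $h^{-q}(\mu\otimes\nu)\{m_n\in W\}$.

Write $X_{n+i}=(U_i,V_i)$, and let $\mu_N$ and $\nu_N$ be the empirical measures of $U_1,\dots,U_N$ and $V_1,\dots,V_N$. Let $H$ be the smallest dyadic side with $H^q\ge1/N$. For a parameter $k\in\mathbb N$ put
$$
h=H^k,\qquad \Gamma=F_h-F_H .
$$
Among the densities $g\le k$ on $Q_1$, choose $\hat g$ to minimize, up to $1/N$,
$$
\Delta(g)=\sup_{b:Q_2\to[-1,1]}\|\Gamma(g-\mu_N,b)\|_1 .
$$
Countable $L_1$-dense sets of $g$ and $b$ suffice, so the choice can be made measurably. Our estimate is
$$
f_k=F_H(\mu_N,\nu_N)+\Gamma(\hat g,\nu_N). \tag{3}
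$$
Its coarse part uses all pairs $(U_i,V_j)$. Its fine part pairs the observed $V_j$ with artificial inputs of density $\hat g$. In general $\hat g$ is not close to $g_1$ in $L_1$.

The surrogate enters the error bound through the set $\mathcal E_h$ of those $x\in Q$ for which $m_n(x)$ and $m(x)$ do not lie in the same cube of side $h$.

**Theorem 1** *Assume (A), and let the distribution of $X$ belong to $\mathcal P_k$.*

*(a) With a constant $c$ depending only on $m$ and $k$,*
$$
\mathbf E\|f_k-f\|_1\le c\sqrt{\frac{\log N}{N}}+\|f-P_hf\|_1+c\,\mathbf E|\mathcal E_h| .
$$
*(b) If $q=1$ and $m$ has no additive relation, the factor $\log N$ can be omitted.*

In contrast to (1), the bin width can be any power of $1/N$ without changing the order of the first term. So any positive degree of smoothness of $f$ is enough. The next theorem shows that the model supplies it.

**Theorem 2** *Assume (A), and that $m$ has no additive relation. There are $c,\sigma>0$, depending only on $m$, such that*
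$$
\|f-P_hf\|_1\le cM^2h^\sigma
$$
*for all dyadic $h$ and all distributions in $\mathcal P_M$.*

Define the minimax risk
$$
R_N=\inf_{\hat f}\sup_{\mathcal P_M}\mathbf E\|\hat f-f\|_1,
$$
where $\hat f$ is based on $N$ observations of $X$ and may depend on $m$. Put $r_N=N^{-1/2}$ if $q=1$, and $r_N=(\log N/N)^{1/2}$ if $q\ge2$. Our main result is the following.

**Theorem 3** *Assume (A) and let $M>1$.*

*(a) If $m$ has an additive relation, then $\inf_NR_N>0$.*

*(b) If $m$ has no additive relation, then*
$$
c_1N^{-1/2}\le R_N\le c_2\,r_N ,
$$
*with $c_1,c_2>0$ depending only on $m$ and $M$.*

*Both lower bounds remain valid under the further restriction $g_1,g_2\ge1/M$.*

**Remark 1.** We do not know whether the logarithm is needed for $q\ge2$. Models whose partial Jacobians lose rank are not covered, and we do not address the cost of computing $\hat g$.

## 3 Data dependent choice of the parameter

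A good value of $k$ depends on $M$ and $\sigma$. We select it by a penalized form of the combinatorial method of Devroye and Lugosi (2001), with an artificial testing sample.

Suppose that $2N$ additional inputs are available. Compute $f_1,\dots,f_{\bar k}$ from the first $N$ of them, where $\bar k=\lceil\sqrt{\log N}\rceil$, and put $Z_i=m_n(X_{n+N+i})$. With $s_{kl}=\operatorname{sign}(f_k-f_l)$, let $\hat k\le\bar k$ minimize
$$
D_k=\max_{l\le\bar k}\left\{\Big|\int s_{kl}f_k-\frac1N\sum_{i=1}^Ns_{kl}(Z_i)\Big|+\frac{k-l}{\sqrt N}\right\}.
$$

**Theorem 4** *In this setting,*
$$
\mathbf E\|f_{\hat k}-f\|_1\le\min_{k\le\bar k}\Big\{3\,\mathbf E\|f_k-f\|_1+\frac{2k+2}{\sqrt N}\Big\}+4\,\mathbf P\{X\in\mathcal E_{H^{\bar k}}\}.
$$

Now fit each component of $m_n$ by minimizing the largest absolute residual on $\mathcal D_n$ over all polynomials of degree at most $\lfloor n^{1/(2d+1)}\rfloor$ in each variable. The resulting estimate uses neither $m$ nor $M$.

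**Corollary 1** *Assume (A), that $m$ has no additive relation, and that $U$ and $V$ are independent with $1/M\le g_1,g_2\le M$. If $n\ge(\log N)^{4d+2}$, then*
$$
\mathbf E\|f_{\hat k}-f\|_1\le c\,r_N ,
$$
*where $c$ depends only on $m$ and $M$.*

If there are no additional inputs, one can split the real data into three equal parts and discard the outputs of two of them. Under the same assumptions this gives the rate $r_n$.

## 4 Application to two examples

For $d_1=d_2=q=1$, an additive relation exists if and only if
$$
\kappa=\partial_u\partial_v\log|m_u/m_v|
$$
vanishes identically. Indeed, (2) gives $m_u/m_v=\psi_1'/\psi_2'$, and the classical converse is recalled in the proof of Lemma 4. Up to normalization, $\kappa$ is the Blaschke curvature (cf. Raz and Zahl (2021)).

Our first example is
$$
m(u,v)=\tfrac13\big(u+v+\tfrac14(u-v)^3\big). \tag{4}
$$
It satisfies (A), and $\kappa=-3$ on the diagonal. Hence $R_N$ is of order $N^{-1/2}$. Without the cubic term, $R_N$ would not tend to zero. Consider the local U-statistic
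$$
\tilde f_h(y)=\frac1{2hN^2}\sum_{i,j=1}^N1\{|y-m(U_i,V_j)|\le h\}.
$$

**Proposition 1** *For the model (4) there is $c>0$ such that*
$$
\inf_{h>0}\sup_{\mathcal P_2}\mathbf E\|\tilde f_h-f\|_1\ge cN^{-2/5}.
$$

The estimate $\tilde f_h$ is the average of the ordinary naive kernel estimate over all permutations of the $V_j$. By convexity, the lower bound therefore also holds for the estimate behind (1) with $m_n=m$.

In our second example, $m(u,v)=uv$ is the product in a Lie group with Lie algebra $\mathfrak g$, written in analytic charts. If (2) holds near $(u_0,v_0)$, then $x\mapsto\Psi(u_0xv_0)-\Psi(u_0v_0)$ is a nontrivial local homomorphism into $\mathbb R$. Conversely, such a homomorphism gives (2). So an additive relation exists exactly if $[\mathfrak g,\mathfrak g]\ne\mathfrak g$.

Consider, for instance, the composition of two independent small random rigid motions with bounded densities. In space, its six-dimensional density can be estimated at the rate $(\log N/N)^{1/2}$. In the plane the angles add, and there is no uniformly consistent estimate.

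## 5 Proofs of the main results

Constants $c,C>0$ may change from line to line. They depend only on $m$ and, where relevant, on $k$ or $M$. We use three standard facts.

**(F1)** There is $L$ such that, for all $u$, $v$ and $\phi\ge0$,
$$
\int_{Q_2}\phi(m(u,v'))\,dv'\le L\int\phi,\qquad\int_{Q_1}\phi(m(u',v))\,du'\le L\int\phi .
$$
This follows from (A), the inverse function theorem and compactness.

**(F2)** Let $\Phi_\theta(x)$ be jointly analytic near $\Theta\times B$, where $\Theta$ is compact and $B$ is a closed box. If no $\Phi_\theta$ vanishes identically on $B$, then there are $C,\gamma>0$ such that $|\{x\in B:|\Phi_\theta(x)|\le t\}|\le Ct^\gamma$ for all $\theta\in\Theta$ and $t>0$.

Indeed, near each $(\theta,x)$ some directional derivative of some order $j\ge0$ is bounded away from zero. Apply compactness and the one-dimensional bound $|\{|\varphi|\le t\}|\le C_jt^{1/j}$, valid if $|\varphi^{(j)}|\ge1$ on an interval (Carbery, Christ and Wright (1999)).

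**(F3)** Let $\kappa$ be analytic near a closed box $B$. The set $\{t:x(t)\in B,\ |\kappa(x(t))|>\epsilon\}$ is a union of at most $C$ intervals, uniformly in $\epsilon$ and in polynomial curves $x(\cdot)$ of degree at most two. This is the uniform finiteness of globally subanalytic families (van den Dries (1986)).

### 5.1 Proof of Theorem 1 (a)

We condition on $\mathcal D_n$. A superscript $0$ indicates that $m_n$ is replaced by $m$, while $\hat g$ is kept unchanged.

For nonnegative $\mu,\nu$ and $s\in\{h,H\}$,
$$
\|F_s(\mu,\nu)-F^0_s(\mu,\nu)\|_1\le2(\mu\otimes\nu)(\mathcal E_h).
$$
Hence $\mathbf E\|f_k-f^0_k\|_1\le6k^2|\mathcal E_h|$ and $\mathbf E\sup_{g\le k}|\Delta(g)-\Delta^0(g)|\le8k|\mathcal E_h|$. The choice of $\hat g$ gives
$$
\mathbf E\Delta^0(\hat g)\le\mathbf E\Delta^0(g_1)+1/N+16k|\mathcal E_h| .
$$

Since $\Gamma^0(g_1,g_2)=P_hf-P_Hf$, we have
$$
f_k^0-f=[F_H^0(\mu_N,\nu_N)-P_Hf]+\Gamma^0(\hat g,\nu_N-g_2)+\Gamma^0(\hat g-g_1,g_2)+[P_hf-f].
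$$
At each point the first term is a centered two-sample U-statistic. By (F1) its variance is at most
$$
\frac{2(Lk)^2}N+\frac{Lk}{N^2H^q}\le \frac CN .
$$
The density $\hat g$ is independent of the $V_j$. Given $\hat g$, the second term is therefore a centered mean of $N$ independent variables bounded by $Lk$. So both terms have expected $L_1$ norm at most $CN^{-1/2}$. The third term has norm at most $k(\Delta^0(\hat g)+\Delta^0(g_1))$. It remains to bound $\mathbf E\Delta^0(g_1)$.

Put $\Pi=P_h-P_H$ and $N'=2kN$. Let $U'_i$ be independent and uniform on $Q_1$, and let $\varepsilon_i$ be independent random signs. For $S\subset Q$ define
$$
\rho(S)=\mathbf E\sup_{|\phi|\le1,\,|b|\le1}\Big|\frac1{N'}\sum_{i\le N'}\varepsilon_i\int1_S(U'_i,v)\,b(v)\,(\Pi\phi)(m(U'_i,v))\,dv\Big| .
$$
This set function is subadditive on disjoint sets. We claim that
$$
\mathbf E\Delta^0(g_1)\le8k\,\rho(Q). \tag{5}
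$$
By duality and symmetrization, the left side is at most twice the corresponding Rademacher average for $U_1,\dots,U_N$. Accept $U'_i$ with probability $g_1(U'_i)/k$. With probability at least $1/2$, at least $N$ of the $N'$ points are accepted. Given this event, the first $N$ accepted points are a sample from $g_1$. Deleting summands does not increase the conditional expectation of the supremum of a Rademacher sum. This proves (5).

Part (a) now follows from the next lemma with $S=Q$.

**Lemma 1** *For measurable $S\subset Q$ we have $\rho(S)\le C\sqrt{|S|\log N/N}$.*

**Proof.** Condition on the $U'_i$. Let $\omega$ be the restriction to $S$ of the product of their empirical measure with Lebesgue measure. Let $e$ be its mass; we may assume $e>0$. Put
$$
w_1(v)=e+\frac1{N'}\sum_i1_S(U'_i,v).
$$
Let $w_2$ be $e$ plus the histogram, with side $h$, of the image of $\omega$ under $m$. Both weights have integral $2e$.

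The histograms with side $h$ form a subspace of $L_2$ of dimension $D\le N^k$. On it define
$$
A_i\phi(v)=w_1(v)^{-1/2}\,1_S(U'_i,v)\,(w_2^{-1/2}\phi)(m(U'_i,v)).
$$
The bound $w_1\ge e$ and the definition of $w_2$ give $\sum_i\|A_i\phi\|_2^2\le N'\|\phi\|_2^2/e$. The bound $w_2\ge e$, (F1) and the definition of $w_1$ give $\sum_i\|A_i^*b\|_2^2\le LN'\|b\|_2^2/e$.

For $D_1\times D_2$ matrices, Theorem 4.1.1 of Tropp (2015) states that
$$
\mathbf E\Big\|\sum\varepsilon_iA_i\Big\|\le\Big(2\log(D_1+D_2)\max\Big\{\Big\|\sum A_i^*A_i\Big\|,\Big\|\sum A_iA_i^*\Big\|\Big\}\Big)^{1/2}.
$$
The ranges of our $A_i$ span a space of dimension at most $N'D$, so the right side is at most $C(N\log N/e)^{1/2}$.

For $|b|,|\phi|\le1$ we have $\|w_1^{1/2}b\|_2\,\|w_2^{1/2}\Pi\phi\|_2\le4e$. The conditional expectation in $\rho(S)$ is therefore at most $C(e\log N/N)^{1/2}$. Since $\mathbf Ee=|S|$, Jensen's inequality completes the proof. $\square$

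### 5.2 Proof of Theorem 1 (b)

By (5) it suffices to show $\rho(Q)\le CN^{-1/2}$ for large $N$. We begin with the matrix inequality.

**Lemma 2** *Let $A_1,\dots,A_N$ be independent, identically distributed random contractions from a real Hilbert space of dimension $D$ into a separable real Hilbert space. Let $\ell\in\mathbb N$ satisfy $16\ell^4\le N$ and*
$$
\|\mathbf E\,A_1\otimes A_1^*\|\le e^{-2\ell}.
$$
*Then $\mathbf E\|\sum_i\varepsilon_iA_i\|\le20\,D^{1/\ell}\sqrt N$.*

**Proof.** Let $S=\sum\zeta_iA_i$, with $\zeta_i$ independent and uniform on the unit circle. Since $\mathbf E|\operatorname{Re}\zeta_i|=2/\pi$, Jensen's inequality gives $\mathbf E\|\sum\varepsilon_iA_i\|\le\frac\pi2\mathbf E\|S\|$.

Expand $\mathbf E\operatorname{tr}(S^*S)^\ell$ into terms $\mathbf E\operatorname{tr}(A_{i_1}^*A_{i_2}\cdots A_{i_{2\ell}})$. A term survives only if every index occurs equally often in odd and in even positions. Partition the positions according to equality of the indices. All blocks then have even size, and a block of size two carries one factor $A_i$ and one factor $A_i^*$.

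Suppose that $j\ge1$ blocks $\{a_s,b_s\}$ cross mutually, that is,
$$
a_1<\dots<a_j<b_1<\dots<b_j .
$$
Cut the product after position $a_j-1$ or $a_j$, whichever is even. Condition on all operators except those of the first $j-1$ of these blocks. The two parts act on the $D$-dimensional space and have the form
$$
Z_1=C_0B_1C_1\cdots B_{j-1}C_{j-1},\qquad Z_2=C'_0B_1^*C'_1\cdots B^*_{j-1}C'_{j-1}.
$$
Here the $C_s,C_s'$ are fixed contractions, and the $B_s$ are independent copies of $A_1$ or $A_1^*$. The $B_s$ occur in the same order in both parts, so independence yields $\|\mathbf EZ_1\otimes Z_2\|\le e^{-2\ell(j-1)}$. The trace of $Z_1Z_2$ is a sum of $D^2$ entries of $Z_1\otimes Z_2$. Hence the term is at most $D^2e^{-2\ell(j-1)}$ in modulus. A term without blocks of size two is at most $D$.

We now count the terms. There are at most $4^\ell$ choices for the union of the blocks of size at least four. If this union has $2t$ elements, it can be partitioned in at most $(2\ell)^{2t}$ ways. The whole partition then has at most $\ell-t/2$ blocks, and
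$$
(2\ell)^{2t}N^{\ell-t/2}\le N^\ell .
$$

The remaining blocks form a matching. By Chen, Deng, Du, Stanley and Yan (2007, Section 5), the matchings of $2r$ points without $j+1$ mutually crossing pairs correspond bijectively to closed walks of length $2r$ from the origin in $\{x\in\mathbb Z^j:x_1\ge\dots\ge x_j\ge0\}$ with unit coordinate steps. So there are at most $(2j)^{2r}$ of them. Sorting by the largest number $j$ of mutually crossing pairs, we obtain
$$
\mathbf E\operatorname{tr}(S^*S)^\ell\le(4N)^\ell D^2\Big(1+\sum_{j\ge1}(2je^{1-j})^{2\ell}\Big)\le(4N)^\ell D^2\,(6.1)^{2\ell}.
$$
Taking the root of order $2\ell$ proves the lemma. $\square$

Next we show that curvature makes the expected tensor product small.

**Lemma 3** *Let $I,J\subset[0,1]$ be intervals, and let $p:I\times J\to[0,1)$ be smooth. Assume that its derivatives of order one and two are bounded by $L_0$, that $|p_s|,|p_t|\ge1/L_0$, and that*
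$$
\big|\partial_s\partial_t\log|p_s/p_t|\big|\ge\epsilon
$$
*for some $\epsilon\in(0,1]$. Define $T_s\phi(t)=1_J(t)\phi(p(s,t))$ on $L_2[0,1]$, and $R=\int_IT_s\otimes T_s^*\,ds$. Then*
$$
\|R(\Pi\otimes\mathrm{Id})\|\le C(L_0)\,\epsilon^{-1/4}H^{1/10}.
$$

**Proof.** Let $|F_0|\le1$ and $F=(\Pi\otimes\mathrm{Id})F_0$. Then $|F|\le2$. In its first variable, $F$ integrates to zero over each bin of length $H$, so its primitive $\tilde F$ in that variable is bounded by $2H$.

We have $R^*R=\iint T_s^*T_{s'}\otimes T_sT^*_{s'}\,ds\,ds'$. Fix $y\in[0,1)$ and $w\in J$. A change of variables from $s'$ to $w'$ gives
$$
R^*RF(y,w)=\int_J\int\frac{F(\theta(s),w')}{|p_t(s,t)\,p_s(s',w')|}\,ds\,dw' . \tag{6}
$$
Here $t\in J$, $s'\in I$ and $\theta$ are defined by
$$
p(s,t)=y,\qquad p(s',w')=p(s,w),\qquad\theta(s)=p(s',t).
$$
The inner integral extends over those $s\in I$ for which $t$ and $s'$ exist. By monotonicity they form an interval. On this interval $\theta'$ and the weight $\omega=1/|p_t(s,t)p_s(s',w')|$ are bounded and Lipschitz, with constants depending only on $L_0$. Implicit differentiation gives
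$$
\theta'(s)=p_s(s',t)\frac{p_s(s,w)}{p_s(s',w')}-p_t(s',t)\frac{p_s(s,t)}{p_t(s,t)} .
$$

We show that $\theta'$ is rarely small. Fix $s$, and hence $t$. Define $\tau(x)\in J$ by $p(x,\tau(x))=p(s,w)$, on the interval of those $x\in I$ for which this is solvable. Then $\tau(s)=w$, $\tau(s')=w'$ and $c\le|\tau'|\le C$. With
$$
\Lambda(x)=\log\Big|\frac{p_s(x,t)}{p_t(x,t)\,p_s(x,\tau(x))}\Big|
$$
we have
$$
\theta'(s)=\frac{p_t(s',t)p_s(s,t)}{p_t(s,t)}\big(e^{\Lambda(s')-\Lambda(s)}-1\big).
$$
As $\Lambda$ is bounded, $|\theta'(s)|\ge c|\Lambda(s')-\Lambda(s)|$.

Put $G=\partial_s\log|p_s/p_t|=p_{ss}/p_s-p_{st}/p_t$. Since $\tau'=-p_s/p_t$,
$$
\Lambda'(x)=G(x,t)-G(x,\tau(x)),\qquad\text{and so}\qquad|\Lambda'(x)|\ge\epsilon\,|t-\tau(x)| .
$$
Let $0<\delta\le1$ and $r=\sqrt{\delta/\epsilon}$. The set where $|t-\tau(x)|\le r$ is an interval of length at most $Cr$. On each of the at most two remaining intervals, $|\Lambda'|\ge\epsilon r$. So for each $s$, the set of $s'$ with $|\theta'(s)|\le\delta$ has measure at most $C\sqrt{\delta/\epsilon}$. The same holds for the corresponding set of $w'$.

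Let $\chi=\theta'^2/\max(\theta'^2,\delta^2)$, and split the integrand in (6) with the factors $1-\chi$ and $\chi$. By the preceding bound, the first part contributes at most $C\sqrt{\delta/\epsilon}$. The second part has the integrand
$$
\Big(\frac d{ds}\tilde F(\theta(s),w')\Big)\cdot\frac{\omega\,\theta'}{\max(\theta'^2,\delta^2)} .
$$
The last factor is bounded by $C/\delta$ and has Lipschitz constant at most $C/\delta^2$. Integration by parts bounds this contribution by $CH/\delta^2$. With $\delta=H^{2/5}$ we obtain
$$
\|R^*RF\|_\infty\le C\epsilon^{-1/2}H^{1/5}.
$$

Thus the self-adjoint operator $(\Pi\otimes\mathrm{Id})R^*R(\Pi\otimes\mathrm{Id})$ has norm at most $C\epsilon^{-1/2}H^{1/5}$ on $L_\infty$. The same bound holds on $L_1$ by duality, and on $L_2$ by interpolation. Take the square root. $\square$

To apply this in higher input dimensions, divide $Q$ into finitely many closed boxes $B=B_1\times B_2$ with disjoint interiors. Choose them so that on each box one partial derivative in $u$ and one in $v$ do not vanish. It suffices to bound $\rho(B)$. After renumbering, these are the derivatives in the first coordinates $u^{(1)}$ and $v^{(1)}$.

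Introduce volume-preserving coordinates
$$
u=(s,z+\pi_1(s)),\qquad v=(t,z'+\pi_2(t)),
$$
where $\pi_i$ is an $\mathbb R^{d_i-1}$-valued polynomial of degree at most two. If the coefficients are small, then $m_s$ and $m_t$ do not vanish on $B$. Put $\kappa=\partial_s\partial_t\log|m_s/m_t|$.

**Lemma 4** *If $m$ has no additive relation, there are such $\pi_1,\pi_2$ for which $\kappa$ does not vanish identically on $B$.*

**Proof.** Suppose that $\kappa\equiv0$ for all small coefficients. At a given point, $\kappa$ depends on the polynomials only through their first two derivatives there, and these can be prescribed freely near zero. It is affine in $\pi_1''$, with coefficients $\partial_t(m_{u^{(i)}}/m_s)$, $i\ge2$. Taking $\pi_1'=0$ and varying $\pi_2'$ shows that the ratios $m_{u^{(i)}}/m_{u^{(1)}}$ do not depend on $v$. Likewise, the ratios $m_{v^{(j)}}/m_{v^{(1)}}$ do not depend on $u$.

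Near an interior point $(u_0,v_0)$ we can therefore write $m=p(x_1,x_2)$, where $x_1=m(u,v_0)$, $x_2=m(u_0,v)$ and $p$ is analytic. The case $\pi_1=\pi_2=0$ gives $\partial_1\partial_2\log|p_1/p_2|=0$. Hence $p_1/p_2=\psi_1'(x_1)/\psi_2'(x_2)$ for some analytic $\psi_i$ with nonzero derivatives. The gradients of $p$ and $\psi_1+\psi_2$ are parallel, so locally $\psi_1+\psi_2=\Psi(p)$ with $\Psi'\ne0$. This is an additive relation. $\square$

Fix these coordinates and put $\epsilon=N^{-1/25}$. In the $(s,z)$-space take a grid of cubes of side $c\epsilon$, and keep the cubes $I$ that lie in $B_1$. Choose $c$ so small that $\kappa(\cdot,v)$ varies by at most $\epsilon$ on each of them. Let $u_I$ be the center of $I$, and let
$$
S=\bigcup_I\ I\times\{v\in B_2:|\kappa(u_I,v)|>2\epsilon\}.
$$
On $S$ we have $|\kappa|\ge\epsilon$. The set $B\setminus S$ is contained in the union of a boundary layer of measure $O(\epsilon)$ and $\{|\kappa|\le3\epsilon\}$. By (F2), $|B\setminus S|\le CN^{-c}$. Lemma 1 gives $\rho(B\setminus S)\le CN^{-1/2}$.

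Fix $z'$. By (F3), for each $I$ the section of $S$ in the variable $t$ consists of at most $C$ disjoint intervals $J_{I,l}$. For fixed $l$, define on the range of $\Pi$
$$
A_u\phi(t)=1_{J_{I,l}}(t)\,\phi\big(m(u,(t,z'+\pi_2(t)))\big)\qquad(u\in I).
$$
Put $A_u=0$ if $u$ lies in none of the cubes or the interval is absent. Then $\|A_u\|\le C$, and the domain has dimension at most $N^k$.

For each $z$, at most $C/\epsilon$ cubes meet the line through $z$ in the direction of $s$. Apply Lemma 3 on each of them and integrate over $z$. Since $H\le2/N$,
$$
\|\mathbf E\,A_{U_1'}\otimes A^*_{U_1'}\|\le C\epsilon^{-5/4}H^{1/10}\le CN^{-1/20}.
$$
For large $N$, Lemma 2 applies to the operators $A_{U_i'}/C$, $i\le N'$, with $\ell=\lfloor(\log N)/50\rfloor$. As $N^{k/\ell}$ is bounded,
$$
\mathbf E\Big\|\frac1{N'}\sum_{i\le N'}\varepsilon_iA_{U'_i}\Big\|\le CN^{-1/2}.
$$
Finally, $\Pi\phi$ and the restriction of $b$ to each curve have $L_2$ norm at most one. Summing over $l$ and integrating over the bounded range of $z'$ gives $\rho(S)\le CN^{-1/2}$. $\square$

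### 5.3 Proof of Theorem 2

The first step shows that the differentiated form of (2) cannot hold even approximately on a large set.

**Lemma 5** *Assume that $m$ has no additive relation. There are $C,\gamma>0$ with the following property. For all $\epsilon>0$ and all Borel maps $\alpha:Q_1\to\mathbb R^{d_1}$, $\beta:Q_2\to\mathbb R^{d_2}$ and $\xi:\mathbb R^q\to\mathbb R^q$ with $\frac12\le|\xi|\le2$, the set*
$$
E=\{(u,v)\in Q:\ |m_u^T\xi(m)-\alpha(u)|\le\epsilon,\ \ |m_v^T\xi(m)-\beta(v)|\le\epsilon\}
$$
*satisfies $|E|\le C\epsilon^\gamma$.*

**Proof.** We may assume that $\epsilon$ is small. Since $m_v$ has rank $q$, there are local analytic coordinates $(z,y)$ in which $y=m(u,v)$ and $z$ consists of $u$ and of $d_2-q$ coordinates of $v$. Cover $Q$ by finitely many closed boxes $B=B_1\times B_2\subset Q$. Choose each inside such a chart, whose coordinates range over a closed box $Z\times W$ on which $m_u$ has rank $q$. We may assume $E\subset B$ and $|E|>0$.

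By the Cauchy–Schwarz inequality, $\int|\{z:(z,y)\in E\}|^2dy\ge c|E|^2$. Hence there is $z_0$ such that
$$
E'=\{(z,y)\in E:(z_0,y)\in E\}
$$
has measure at least $c|E|^2$. Let $u_0$ be the $u$-part of $z_0$, and put $\alpha_0=\alpha(u_0)$ and $\theta=(z_0,\alpha_0)$. With $A(y)$ the value of $m_u$ at $(z_0,y)$, define
$$
\xi_\theta(y)=(A(y)A(y)^T)^{-1}A(y)\alpha_0 .
$$
On $E'$ we have $|\xi(y)-\xi_\theta(y)|\le C\epsilon$. In particular, $\theta$ lies in the compact set
$$
\Theta=\{(z_0,\alpha_0):\ z_0\in Z,\ |\alpha_0|\le C,\ \max_W|\xi_\theta|\ge1/4\},
$$
which does not depend on $\alpha,\beta,\xi$ or $\epsilon$.

Put $a_\theta=m_u^T\xi_\theta(m)$ and $b_\theta=m_v^T\xi_\theta(m)$. On $B\times B$ define
$$
\Phi_\theta(u,v,u',v')=|a_\theta(u,v)-a_\theta(u,v')|^2+|b_\theta(u,v)-b_\theta(u',v)|^2 .
$$
By two applications of the Cauchy–Schwarz inequality, the quadruples for which $(u,v)$, $(u,v')$, $(u',v)$ and $(u',v')$ all lie in $E'$ form a set of measure at least $|E'|^4$. On this set $\Phi_\theta\le C\epsilon^2$. The lemma follows from (F2), provided that no $\Phi_\theta$ with $\theta\in\Theta$ vanishes identically.

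Suppose that $\Phi_\theta\equiv0$. Then $a_\theta$ depends only on $u$, and $b_\theta$ only on $v$. Thus, for all $i,j$,
$$
0=\partial_{v^{(j)}}a_\theta^{(i)}-\partial_{u^{(i)}}b_\theta^{(j)}=m_{u^{(i)}}^T\big(D\xi_\theta-D\xi_\theta^T\big)m_{v^{(j)}} .
$$
Both Jacobians have rank $q$, so $D\xi_\theta$ is symmetric on the open set $m(\operatorname{int}B)$. By analyticity, $\xi_\theta$ is nonzero somewhere in this set. Near such a point $\xi_\theta=\nabla\Psi$ for an analytic $\Psi$. Then $\nabla_u(\Psi\circ m)=a_\theta$ does not depend on $v$, which is an additive relation. $\square$

We now prove the theorem. Dividing by $M^2$, we work with $0\le g_1,g_2\le1$.

Let $\chi$ be a real even Schwartz function whose Fourier transform equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\chi_\lambda=\lambda^q\chi(\lambda\,\cdot)$ and $\eta_\lambda=\chi_\lambda-\chi_{\lambda/2}$. It suffices to find $\sigma_0>0$ such that, for large $\lambda$,
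$$
\Big|\int_Qg_1(u)g_2(v)\phi(m(u,v))\,du\,dv\Big|\le C\lambda^{-\sigma_0}\quad\text{whenever }\phi=\phi_0*\eta_\lambda,\ |\phi_0|\le1. \tag{7}
$$
Indeed, (7) bounds $\|f*\eta_\lambda\|_1$, and dyadic summation gives $\|f-f*\chi_\lambda\|_1\le C\lambda^{-\sigma_0}$. By the Poincaré inequality, $\|f-P_hf\|_1\le C(\lambda^{-\sigma_0}+h\lambda)$. Then take $\lambda=h^{-1/2}$.

Let $\delta=\lambda^{-\sigma_0}$ with $\sigma_0<1/4$. Divide $Q_1$, $Q_2$ and $\mathbb R^q$ into cubes of side $r=1/\lceil\lambda^{3/4}\rceil$. Consider cubes $I\subset Q_1$ and $J\subset Q_2$ with centers $u_I,v_J$. On $I\times J$ replace $m$ by its linearization
$$
y_0+A(u-u_I)+A'(v-v_J).
$$
Since $\phi$ is $C\lambda$-Lipschitz, this changes the integrand by at most $C\lambda r^2\le C\lambda^{-1/2}$.

Take the grid cube containing $y_0$ and enlarge it concentrically to a cube $W$ of side $C_0r$. For a suitable constant $C_0$, it contains the images of $I\times J$ under $m$ and under the linearization. On $W$ expand $\phi=\sum_\xi c_W(\xi)e^{i\xi\cdot y}$, with $\xi\in\frac{2\pi}{C_0r}\mathbb Z^q$. The mean of the linearized integrand over $I\times J$ equals
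$$
\sum_\xi e^{i\xi\cdot y_0}\,c_W(\xi)\,a_I(A^T\xi)\,b_J(A'^T\xi), \tag{8}
$$
where
$$
a_I(\alpha)=r^{-d_1}\int_Ig_1(u)e^{i\alpha\cdot(u-u_I)}du
$$
and $b_J$ is defined in the same way from $g_2$.

Each of the three sequences in (8) has $\ell_2$ norm at most $C$, by Parseval's identity. For the second sequence we use that, by (A), the image of $r^{-d_1}g_11_I$ under $u\mapsto A(u-u_I)$ has a density bounded by $Cr^{-q}$. The third is treated alike.

Call $(I,J)$ *resonant* if for some $\xi$ all three factors have modulus at least $\delta$. By the Cauchy–Schwarz inequality, (8) is at most $C\delta$ in modulus for all other pairs. It remains to bound the total measure of the resonant boxes.

If the Fourier transform of $\eta_\lambda$ vanishes at $\xi$, then
$$
c_W(\xi)=\int\eta_\lambda(x)e^{-i\xi\cdot x}\,\frac1{|W|}\Big(\int_{W-x}-\int_W\Big)\phi_0(y)e^{-i\xi\cdot y}\,dy\,dx .
$$
In that case $|c_W(\xi)|\le C/(\lambda r)<\delta$. So the frequencies with $|c_W(\xi)|\ge\delta$ satisfy $\frac12\le|\xi|/\lambda\le2$, and there are at most $C\delta^{-2}$ of them. To each $y$ attach the list of these frequencies for the boundedly many enlarged cubes that contain $y$.

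The function $a_I$ is $Cr$-Lipschitz, and $\int|a_I|^2\le Cr^{-d_1}$. A maximal $r^{-1}$-separated subset of $\{|a_I|\ge\delta\}$ therefore has at most $C\delta^{-2-d_1}$ points. Attach this list to every $u\in I$, and proceed in the same way for $v\in J$.

Divide all list entries by $\lambda$, and pad short lists with unit vectors. Choosing a position in each of the three lists defines piecewise constant maps $\alpha(u),\beta(v),\xi(y)$. There are at most $C\delta^{-d-6}$ such triples. Each point of a resonant box lies in the set $E$ of Lemma 5 for one of them, with
$$
\epsilon=Cr+\frac1{\lambda r}\le C\lambda^{-1/4}.
$$
The left side of (7) is thus at most
$$
C\big(\lambda^{-1/2}+\delta+\delta^{-d-6}\lambda^{-\gamma/4}\big).
$$
Choosing $\sigma_0$ so that also $(d+7)\sigma_0\le\gamma/4$ proves (7). $\square$

### 5.4 Proof of Theorem 3

(a) By (2) and (A), the gradients of $\psi_1$ and $\psi_2$ do not vanish. Use $\psi_i$ as a local coordinate, and multiply (2) by a suitable constant. This gives bounded densities $w_i$, supported in $B_i$, under which $\psi_i$ is uniform on an interval of length $2\pi$.

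For small $\eta>0$, the functions $1\pm\eta w_i\cos(j\psi_i)$, $j\in\mathbb N$, are densities with values in $[1/M,M]$. For each $j$ the four choices of signs give four output densities. Let $\bar f_j$ be their average, each multiplied by the product of its two signs. Then $\bar f_j$ is the image under $m$ of $\eta^2\,w_1\cos(j\psi_1)\otimes w_2\cos(j\psi_2)$. By (2),
$$
\int\bar f_j\,e^{ij'\Psi}=\frac{\eta^2}4\,1\{j=j'\}\qquad(j,j'\in\mathbb N).
$$
So the $\bar f_j$ are $\eta^2/4$-separated in $L_1$, and the set of output densities is not totally bounded. Hence there are $c>0$ and admissible input distributions, indexed by $j\in\mathbb N$, whose output densities $f^{(j)}$ are $2c$-separated.

Fix $N$ and an estimate $\hat f$. The events $E_j=\{\|\hat f-f^{(j)}\|_1<c\}$ are disjoint. If $\mathbf P_0$ refers to uniform inputs, then
$$
\mathbf P_j(E_j)\le M^{2N}\mathbf P_0(E_j)\to0\qquad(j\to\infty).
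$$
Therefore $R_N\ge c$.

(b) For the upper bound take $m_n=m$ and $k\ge\max\{M,q/(2\sigma)\}$ in Theorems 1 and 2.

For the lower bound, choose boxes $B_1,B_1'\subset Q_1$ of equal volume and $B_2\subset Q_2$ such that $m(B_1\times B_2)$ and $m(B_1'\times B_2)$ are disjoint. Put $a=1_{B_1}-1_{B_1'}$. The image of $a\otimes1_{B_2}$ under $m$ is nonzero. By linearity, so is the image of $a\otimes g_2$ for at least one of $g_2=1$ and $g_2=1+\eta(1_{B_2}-|B_2|)$, where $\eta>0$ is small.

With this $g_2$, compare $g_1=1$ and $g_1=1+\eta a/\sqrt N$. The output densities are at $L_1$ distance $cN^{-1/2}$. The chi-square divergence between the laws of the samples is at most $e^{\eta^2}-1$. Le Cam's two-point inequality gives the assertion. $\square$

### 5.5 Proofs of Theorem 4 and Corollary 1

Since $\|f_k-f_l\|_1=\int s_{kl}(f_k-f_l)$ and $s_{lk}=-s_{kl}$, we have $\|f_k-f_l\|_1\le D_k+D_l$. In particular, $\|f_{\hat k}-f_k\|_1\le2D_k$. Moreover,
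$$
D_k\le\|f_k-f\|_1+\frac k{\sqrt N}+\max_{l\le\bar k}\Big(\Big|\int s_{kl}f-\frac1N\sum_is_{kl}(Z_i)\Big|-\frac l{\sqrt N}\Big)_+ .
$$
The $s_{kl}$ are constant on the cubes of side $H^{\bar k}$. So replacing $Z_i$ by $m(X_{n+N+i})$ changes the expected maximum by at most $2\mathbf P\{X\in\mathcal E_{H^{\bar k}}\}$. After this replacement, Hoeffding's inequality, applied conditionally on the other data, bounds it by
$$
\frac1{\sqrt N}\sum_{l\ge1}\int_l^\infty2e^{-t^2/2}dt\le\frac1{\sqrt N}.
$$
The triangle inequality now proves Theorem 4.

For the corollary put $r=\lfloor n^{1/(2d+1)}\rfloor$, and divide $Q$ into cubes of side $1/(4dr^2)$. The probability that some cube contains none of $X_1,\dots,X_n$ is at most
$$
(4dr^2)^d\exp\big(-nM^{-2}(4dr^2)^{-d}\big)\le Ce^{-cr}.
$$
Outside this event, Markov's inequality $\|\partial_jP\|_\infty\le2r^2\|P\|_\infty$ gives $\|P\|_\infty\le2\max_i|P(X_i)|$ for all polynomials of degree at most $r$ in each variable. The uniform error of each component of $m_n$ is then at most five times the error of best approximation. For analytic $m$ the latter is at most $Ce^{-cr}$ (cf., e.g., Trefethen (2017)).

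If $x\in\mathcal E_h$, then $m(x)$ lies within $\|m_n-m\|_\infty$ of a grid hyperplane. By (F1), $|\mathcal E_h|\le C\|m_n-m\|_\infty/h$. Since $r\ge\lfloor\log^2N\rfloor$,
$$
\mathbf E|\mathcal E_{H^{\bar k}}|\le CN^{\bar k}e^{-c\log^2N}\le C/N .
$$
Fix $k\ge\max\{M,q/(2\sigma)\}$. For large $N$ we have $k\le\bar k$ and $\mathcal E_{H^k}\subset\mathcal E_{H^{\bar k}}$, so Theorems 1, 2 and 4 give the assertion. The remaining values of $N$ are covered by $\|f_{\hat k}\|_1\le3$. $\square$

### 5.6 Proof of Proposition 1

By scale invariance we may drop the factor $1/3$ in (4). Then $m_u,m_v\in[1/4,7/4]$.

To bound the bias, take $g_1=g_2=1+\cos(\lambda\,\cdot)$ with $\lambda\in2\pi\mathbb N$. Then $\mathbf Ee^{i\lambda Y}$ is a linear combination of integrals with phases $\lambda(m+ju+j'v)$, where $j,j'\in\{-1,0,1\}$. Unless $j=j'=-1$, integration by parts gives $O(1/\lambda)$. The remaining term is
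$$
\frac14\int_{-1}^1(1-|t|)\cos(\lambda t^3/4)\,dt\sim c\lambda^{-1/3}.
$$
Smoothing multiplies the Fourier transform at $\lambda$ by $\sin(\lambda h)/(\lambda h)$. Take the smallest admissible $\lambda$ that exceeds both $2/h$ and a large constant. Then this factor is at most $1/2$ in modulus, and the maximal risk is at least $c\min\{1,h^{1/3}\}$.

To bound the stochastic error, take uniform inputs, small $h$ and $y\in[1/2,3/2]$. Put $K(u,v)=1\{|y-m(u,v)|\le h\}$. With an independent copy $(U_i',V_j')$ of the sample, let
$$
K_{ij}=K(U_i,V_j)-K(U'_i,V_j)-K(U_i,V'_j)+K(U'_i,V'_j),\qquad Z=\sum_{i,j}K_{ij}^2 .
$$
The law of the array $(K_{ij})$ is invariant under sign changes of rows and of columns. The triangle inequality and two applications of Khintchine's inequality give
$$
8hN^2\,\mathbf E|\tilde f_h(y)-f(y)|\ge\mathbf E\Big|\sum_{i,j}K_{ij}\Big|\ge c\,\mathbf E\sqrt Z .
$$
We have $\mathbf EK(U,V)\ge ch$, and the conditional means of $K(U,V)$ given either variable are at most $Ch$. Hence $\mathbf EZ\ge cN^2h$ and $\mathbf EZ^2\le C(N^2h+N^4h^2)$. By Hölder's inequality,
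$$
\mathbf E\sqrt Z\ge(\mathbf EZ)^{3/2}(\mathbf EZ^2)^{-1/2}\ge c\min\{N^2h,N\sqrt h\}.
$$
Integration over $y$ shows that the risk is at least $c\min\{1,1/(N\sqrt h)\}$.

Use this bound if $h$ is small and $h\le N^{-6/5}$, and the bias bound otherwise. $\square$
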